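\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SZ}{\Sigma_Z^n}
\newcommand{\stack}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\thr}{thr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Recovering Weak Edges with Instrumental Inputs in Gaussian Conditional Random Fields with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model selection from $n$ samples of a Gaussian conditional random field with $p$ outputs, $m$ inputs and latent variables. The consistency theorem of Frot, Jostins and McVean deteriorates as the variance of the inputs grows. We give a new estimator, built from convex programs, which benefits from this variance. It recovers the signed graph and the latent rank from $n\gtrsim p+m$ samples under spectral bounds, minimum signal conditions and the condition $d\xi^2\le1/80$, where $d$ bounds the degree and $\xi$ the coherence of the latent component. No irrepresentability condition is needed. When every edge has an instrument among the inputs and the inputs have sample covariance $\tau I$ with $\tau\ge1$, we show that the minimax threshold for the edge strength is of order
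\[
\big(\tau^{-1/2}+\xi\big)\sqrt{(\log p)/n}.
\]
This sharp result assumes $m\le p$, $2/\sqrt p\le\xi\le1/(9d)$, $n\gtrsim p\log p+\xi^2p^2$, and direct effects and latent singular values of constant order. In that regime, strong inputs reveal edges up to order $\sqrt p$ times weaker than the usual level $\sqrt{(\log p)/n}$, and the latent variables set a floor that no input strength removes.
\end{abstract}

\section{Introduction}

Finding out which variables interact directly is a basic problem of multivariate analysis. Two features of real data complicate it. First, unmeasured variables create dependence between outputs that share no edge. Second, the outputs often respond to inputs whose own distribution is of no interest, or is set by the experimenter.

Both features are present when a gene network is studied through genetic variants or experimental perturbations. A perturbation acts directly on a few genes and its effect then spreads along the network. The mean response thus carries information about the edges, and this information increases with the size of the perturbation. However, the perturbation may also move hidden factors, whose effects can be mistaken for edges.

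Frot, Jostins and McVean (2019) introduced a model for this situation, together with a penalised likelihood estimator of its sparse and low-rank parameters. Extending Chandrasekaran, Parrilo and Willsky (2012), they proved that it recovers the signs of the former and the rank of the latter. In their theorem, the required sample size and signal levels all increase with the variance of the inputs. Sharper results for special cases of the model, reviewed in Section~\ref{previous}, detect edges of size $\sqrt{(\log p)/n}$.

Here, we determine how far below that level the inputs can take us. Theorem~\ref{main} gives algebraic consistency for a new estimator under spectral bounds, an incoherence condition and minimum signal conditions. It needs $n\gtrsim p+m$ samples and no irrepresentability condition. Each edge has its own detection threshold, which decreases as the inputs become stronger. Theorem~\ref{minimax} concerns isotropic inputs of variance $\tau$, in models where each edge has an instrument and the direct and latent effects are of constant order. Under explicit restrictions on the degree and the sample size, it shows that the inputs multiply the effective sample size by a factor of order $\min(\tau,\xi^{-2})$, where $\xi$ is the coherence of the latent component. No estimator gains more, and methods that only use the residuals of a regression on the inputs gain nothing. All proofs are in the supplementary materials that follow the discussion.

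\section{Problem Statement}

\subsection{Setup}

Let $Y_Z\in\R^m$, $Y_X\in\R^p$ and $Y_H\in\R^h$ be the inputs, outputs and hidden variables, with $m\ge1$ and $p\ge2$. Put $N=p+m$. Given $Y_Z=z$, the pair $(Y_X,Y_H)$ is Gaussian, with density at $(x,y)$ proportional to
\[
\exp\big\{-\tfrac12x^TM_X^*x-x^TM_{XH}^*y-\tfrac12y^TM_H^*y-z^TM_{ZX}^*x-z^TM_{ZH}^*y\big\}.
\]
Define the $N\times p$ matrices
\[
S^*=\stack{M_X^*}{M_{ZX}^*},\qquad L^*=\stack{M_{XH}^*}{M_{ZH}^*}(M_H^*)^{-1}M_{XH}^{*T},\qquad K^*=S^*-L^*.
\]
The subscripts $X$ and $ZX$ denote the first $p$ and the last $m$ rows of such a matrix. Integrating out $Y_H$ gives
\begin{equation}\label{model}
Y_X\mid Y_Z\sim\mathcal N(-G^{*T}Y_Z,\Sigma^*),\qquad \Sigma^*=(K_X^*)^{-1},\qquad G^*=K_{ZX}^*\Sigma^*.
\end{equation}
The data are the rows of $\mathbf Z\in\R^{n\times m}$ and $\mathbf X\in\R^{n\times p}$. Given $\mathbf Z$, the rows of $\mathbf X$ are independent and follow \eqref{model}. All probabilities are conditional on $\mathbf Z$, and $\SZ=\mathbf Z^T\mathbf Z/n$.

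We write $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, and $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for the entrywise norms. The largest Euclidean norms of a row and of a column are $\norm{\cdot}_{\rm row}$ and $\norm{\cdot}_{\rm col}$. We put $\sym A=(A+A^T)/2$. The operator $\thr_\lambda$ sets to zero all entries of magnitude at most $\lambda$.

\subsection{Goal}

The support of $S_X^*$ is the graph over the outputs, and that of $S_{ZX}^*$ lists the direct effects of the inputs. We wish to recover both with their signs, along with $\rank L^*$. There are two questions:
\begin{itemize}
\item \emph{consistency}: for a given design $\mathbf Z$, how weak an edge can be recovered?
\item \emph{optimality}: which limits apply to all estimators, however strong the inputs?
\end{itemize}

\subsection{Previous Work}\label{previous}

The closest result is Theorem 1 of Frot et al.\ (2019), which we compare with ours in Section~\ref{consistency}. More is known in two special cases.

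\subsubsection*{No Latent Variables: $H=\emptyset$}

Penalised likelihood estimators of a sparse $K^*$ were studied by Sohn and Kim (2012), Wytock and Kolter (2013) and Yuan and Zhang (2014). Chen et al.\ (2016) assume instead that $K_X^*$ and $G^*$ are sparse. They regress out the inputs and recover edges of order $\sqrt{(\log p)/n}$ with an estimator that is efficient in their model. Our gain comes from the zeros of $S_{ZX}^*$, which tie the mean to the graph and which their model does not assume.

\subsubsection*{No Inputs: $Z=\emptyset$}

Chandrasekaran et al.\ (2012) proved algebraic consistency for edges of order at least $\sqrt{p/n}$. Ren and Zhou (2012) reached $\sqrt{(\log p)/n}$ for the edges and $\sqrt{p/n}$ for the latent eigenvalues, when the parameters have bounded column sums and the entries of $L^*$ are below the noise level; see also Ren et al.\ (2015). Recently, Peng and Shen (2026) proved sign and rank recovery for a robust convex estimator, under irrepresentability and with $n$ quadratic in $p$. They also gave lower bounds for both tasks.

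Several of these results allow $n<p$, which ours do not. We know of no earlier result giving the dependence of the edge threshold on the strength of the inputs, or the limit that latent variables place on it.

\subsection{Suggested Estimator}\label{estimator}

The estimator uses a confidence parameter $t\ge\log N$ and five bounds on the model, $\kappa,d,\mu,\xi,\sigma$, which are defined in Section~\ref{ident}. Set
\begin{gather*}
\epsilon=\sqrt{t/n},\qquad \delta=\epsilon+\xi\sqrt{N/n},\qquad \rho=(1+d\xi)\delta,\\
\beta=\xi(1+d\xi)\epsilon+\min(\xi\rho,\rho^2/\sigma),\qquad \eta=\sqrt{N/n}+\mu(\epsilon+\beta).
\end{gather*}
Here $\epsilon$ is the usual entrywise noise level, and $\beta$ will be the entrywise accuracy with which $L^*$ can be removed. The tuning constants $C_1,\dots,C_4$ depend only on $\kappa$.

\paragraph{Step 1: splitting.} We form three independent pairs $(\hat G_k,\hat K_{k,X})$ of unbiased estimates of $(G^*,K_X^*)$, as described in Section~\ref{split}. Stacking $\hat K_{k,X}$ on $\hat K_{k,ZX}=\hat G_k\hat K_{k,X}$ gives $\hat K_k$.

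\paragraph{Step 2: removing the latent component.} The procedure of Section~\ref{decomp} returns $\hat S_{ZX}$ and a preliminary estimate $\check L$ of $L^*$. Put $\check S=\hat K_3+\check L$.

\paragraph{Step 3: estimating the edges.} The errors in the two blocks of $\hat K_3$ are linked:
\begin{equation}\label{link}
\hat K_{3,ZX}-K_{ZX}^*=G^*(\hat K_{3,X}-K_X^*)+(\hat G_3-G^*)\hat K_{3,X}.
\end{equation}
The last term is small when the inputs are strong. Wherever $S_{ZX}^*$ vanishes, $\check S_{ZX}$ therefore measures the error in $\check S_X$, and we can use it to cancel that error. For $U,G\in\R^{m\times p}$, let
\begin{equation}\label{objective}
f_{ij}(U;G)=\epsilon\Big(\norm{\sym(e_ie_j^T-G^TU)}_F+\norm{(\SZ)^{-1/2}U}_F\Big)+\beta\big(1+\norm U_1\big).
\end{equation}
For $i\le j$, let $\hat U_{ij}$ minimise $f_{ij}(\cdot\,;\hat G_1)$ over the matrices that vanish on the support of $\hat S_{ZX}$, and let $\hat r_{ij}$ be the minimum. Define
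\[
\tilde s_{ij}=(\check S_X)_{ij}-\langle\hat U_{ij},\check S_{ZX}\rangle,\qquad (\hat S_X)_{ij}=(\hat S_X)_{ji}=\thr_{C_3\hat r_{ij}}(\tilde s_{ij}).
\]
Stacking $\hat S_X$ on $\hat S_{ZX}$ gives $\hat S$.

\paragraph{Step 4: estimating the rank.} Put $\tilde L=\hat S-\hat K_3$ and
\[
s=\frac{\mu(\epsilon+\beta)}{\eta},\qquad \Lambda=\big((\SZ)^{-1}+s^2I\big)^{-1/2},\qquad A(G)=\begin{pmatrix}I&0\\-\Lambda G&\Lambda\end{pmatrix}.
\]
Let $\Pi$ project onto the right singular vectors of $A(\hat G_3)\tilde L$ whose singular values exceed $C_4\eta$. The blocks of $\hat L$ are $\hat L_X=\Pi(\tilde L_X+2C_4\eta I)\Pi$ and $\hat L_{ZX}=\tilde L_{ZX}\Pi$.

\medskip
Step 3 is an instrumental variable method, written in terms of control variates. The use of exclusion restrictions goes back to simultaneous equation models (Koopmans et al., 1950; Zellner and Theil, 1962), and Guo et al.\ (2018) select valid instruments by thresholding. Step 4 is a weighted version of the spectral thresholding of Ren and Zhou (2012).

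\section{Theoretical Analysis}

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line.

\subsection{Identifiability}\label{ident}

\noindent\textbf{Assumption A.} For some $\kappa\ge1$, we have $\norm{K^*}_2\le\kappa$, $K_X^*\succeq\kappa^{-1}I$ and $\SZ\succeq\kappa^{-1}I$.

\medskip
\noindent\textbf{Assumption B.} Each row and column of $S^*$ has at most $d$ non-zero entries. The orthogonal projectors $P^*$ and $Q^*$ onto the column and row spaces of $L^*$ have diagonal entries at most $\xi^2$. Moreover, $d\xi^2\le1/80$.

\medskip
Let $\Omega$ be the space of matrices whose support is contained in that of $S^*$. We let $\mu$ be any number such that $\norm\Delta_2\le\mu\norm\Delta_\infty$ on $\Omega$. Then $\mu\ge1$, and $\mu=d$ is always valid. We let $\sigma$ be any lower bound on the non-zero singular values of $L^*$. The choice $\sigma=0$ is allowed, with $\rho^2/0=\infty$.

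Assumption A places no upper bound on $\SZ$. Invertibility is needed to estimate $L^*$: if $\SZ a=0$ and $v$ is in the row space of $L^*$, then adding $av^T$ to $L_{ZX}^*$ changes neither the rank nor the law of the data.

Assumption B is of the type used in matrix decomposition by Hsu et al.\ (2011). Frot et al.\ (2019) require $\mu(\Omega(S^*))\,\xi(T(L^*))\le\mathcal C^2/6$, in terms of the quantities of Chandrasekaran et al.\ (2011). Those quantities are valid choices of our $\mu$ and $\xi$, and no row or column of $S^*$ has more than $\mu^2$ non-zero entries. Their condition thus implies ours whenever $\mathcal C\le4/5$; the corresponding constant in Chandrasekaran et al.\ (2012) is at most $1/3$. For regular graphs, the admissible degree rises from order $\xi^{-1}$ to order $\xi^{-2}$.

\subsection{Consistency}\label{consistency}

The threshold attached to the pair $(i,j)$ is
\[
r_{ij}=\min\{f_{ij}(U;G^*):U\text{ vanishes on the support of }S_{ZX}^*\}.
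\]
It is non-increasing in $\SZ$ for the positive semi-definite order. Taking $U=0$ and using Assumption B, we always have
\begin{equation}\label{baseline}
r_{ij}\le\epsilon+\beta,\qquad \beta\le2(\xi+d\xi^2)\delta\le\delta/4.
\end{equation}
Let $\sigma_Z$ be the smallest non-zero singular value of
\[
A(G^*)L^*=\stack{L_X^*}{\Lambda(L_{ZX}^*-G^*L_X^*)},
\]
with $\sigma_Z=\infty$ if $L^*=0$. Since $\norm{A(G^*)^{-1}}_2\le C$, it is at least $c$ times the smallest non-zero singular value of $L^*$. It can be much larger when strong inputs move the hidden variables, because $\E(M_{XH}^*Y_H\mid Y_Z)=-(L_{ZX}^*-G^*L_X^*)^TY_Z$.

\begin{theorem}[Algebraic Consistency]\label{main}
There are constants $C_1,\dots,C_4$ and $C$, depending only on $\kappa$, with the following property. Let Assumptions A and B hold, let $t\ge\log N$, and suppose that:
\begin{enumerate}[(a)]
\item $n\ge C(N+t)$;
\item (latent variables) $\sigma_Z\ge C\eta$;
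\item (direct effects) every non-zero entry of $S_{ZX}^*$ has magnitude at least $C(\epsilon+\beta)$;
\item (edges) $|(S_X^*)_{ij}|\ge Cr_{ij}$ for every edge $\{i,j\}$.
\end{enumerate}
Then, with probability at least $1-e^{-t}$,
\begin{enumerate}
\item $\sign\hat S=\sign S^*$, $\rank\hat L=\rank L^*$ and $\hat L_X\succeq0$;
\item for all $i,j$,
\[
|(\hat S_X-S_X^*)_{ij}|\le Cr_{ij},\qquad \norm{\hat S-S^*}_\infty\le C(\epsilon+\beta),\qquad \norm{\hat L-L^*}_2\le C\eta.
\]
\end{enumerate}
Condition (b) is used only for the equality of the ranks.
\end{theorem}

The table compares this with Theorem 1 of Frot et al.\ (2019), as stated in the arXiv version. We write $\psi_Z=\norm{\SZ}_2$ and suppress both $\kappa$ and their constants $Q_1,\dots,Q_6$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
&Frot et al.&Theorem~\ref{main}\\
\hline
Incoherence&$\mu\xi\lesssim1$&$d\xi^2\le1/80$\\
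Irrepresentability&required&not required\\
Sample size&at least $\psi_ZN/\xi^4$&$N+t$\\
Latent singular values&$\xi^{-3}\sqrt{\psi_ZN/n}$&$\eta$ suffices\\
Direct effects&$(\mu\xi)^{-1}\sqrt{\psi_ZN/n}$&$\epsilon+\beta$\\
Edges&$(\mu\xi)^{-1}\sqrt{\psi_ZN/n}$&$r_{ij}\le\epsilon+\beta$\\
Bound on $\norm{\hat S-S^*}_\infty$&at least $\sqrt{\psi_ZN/n}$&$\epsilon+\beta$\\
Bound on $\norm{\hat L-L^*}_2$&$\xi^{-1}\sqrt{\psi_ZN/n}$&$\eta$\\
\hline
\end{tabular}
\end{center}
When $\mu\xi\lesssim1$, \eqref{baseline} gives $\epsilon+\beta\lesssim\sqrt{(t+\xi^2N)/n}$ and $\eta\lesssim\sqrt{(N+\mu^2t)/n}$. Under Assumption A, every line of the last column is then at least as good as the earlier one. This remains true for $t\asymp N$, which matches their exponentially small failure probability.

The main gain is that $r_{ij}$ can be far smaller than $\epsilon$. We call an edge \emph{instrumented} if, for one of its two orderings $(i,j)$, there is a vector $u\in\R^m$ with
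\begin{equation}\label{instrument}
S_{ZX}^{*T}u=S_X^*e_i-(S_X^*)_{ij}e_j,\qquad \norm u_1\le\kappa,\qquad u_a=0\text{ whenever }(S_{ZX}^*)_{aj}\ne0.
\end{equation}
For example, suppose that each output $k$ has a \emph{private} input $a(k)$, whose only direct effect on the outputs is on $k$. Take $u_{a(k)}=(S_X^*)_{ki}/(S_{ZX}^*)_{a(k)k}$ for $k\ne j$, and set the other entries to zero. This $u$ has bounded $\ell_1$-norm if the private effects are bounded away from zero and the columns of $S_X^*$ have bounded $\ell_1$-norms. Private inputs may also act on the hidden variables, and the estimator is not told which inputs are private.

\begin{corollary}[Weak Edges]\label{weak}
Suppose in addition that $\norm{L^*}_2\le\kappa$, and let $\tau$ be the least eigenvalue of $\SZ$. After enlarging $C$, Theorem~\ref{main} remains true if, for instrumented edges, condition (d) is replaced by
\[
|(S_X^*)_{ij}|\ge C\big(\epsilon/\sqrt\tau+\beta\big).
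\]
\end{corollary}

For instance, let $m\asymp p$, $\xi\asymp p^{-1/2}$, $d\lesssim\sqrt p$ and $t=\log N$. The threshold is then of order $\sqrt{(\log p)/(n\min(\tau,p))}$ as soon as $n\gtrsim p$.

\subsection{Optimality}

In this section, we fix $\kappa\ge4$ and assume that
\begin{equation}\label{regime}
\begin{gathered}
1\le m\le p,\qquad d\ge3,\qquad 2/\sqrt p\le\xi\le1/(9d),\\
\SZ=\tau I\text{ with }\tau\ge1,\qquad n\ge C(p\log p+\xi^2p^2).
\end{gathered}
\end{equation}
Let $\mathcal M(\theta)$ be the class of models satisfying Assumptions A and B in which:
\begin{itemize}
\item the non-zero singular values of $L^*$, if any, lie in $[1/\kappa,\kappa]$;
\item the non-zero entries of $S_{ZX}^*$ have magnitude at least $1/\kappa$;
\item every edge is instrumented and has magnitude at least $\theta$.
\end{itemize}

\begin{theorem}[Minimax Threshold]\label{minimax}
Assume \eqref{regime} and put $\theta^*=(\tau^{-1/2}+\xi)\sqrt{(\log p)/n}$.
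\begin{enumerate}
\item On $\mathcal M(C\theta^*)$, the suggested estimator with $t=\log N$ and $\sigma=1/\kappa$ recovers $\sign S^*$ with probability at least $1-1/N$.
\item Every estimator of the graph errs with probability at least $1/2$ at some model in $\mathcal M(c\theta^*)$.
\item Every estimator of the graph that uses only the least-squares residuals of $\mathbf X$ on $\mathbf Z$ errs with probability at least $1/2$ at some model in $\mathcal M(c\sqrt{(\log p)/n})$.
\item If $m=p$, every estimator of the graph errs with probability at least $1/4$ at some model in $\mathcal M(c\xi/\sqrt n)$ with $S_{ZX}^*=I$.
\end{enumerate}
\end{theorem}

The term $\xi$ arises because the effect of an edge of size $\theta$ on the mean can be cancelled exactly by changing the latent loadings by about $\theta/\xi$. Only the covariance then distinguishes the two models, and it does not depend on $\tau$. By part 4, the floor persists, up to the logarithm, even when every output has a known private input.

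The other two signal conditions cannot benefit from $\tau$ in the worst case.

\begin{proposition}\label{other}
Assume \eqref{regime} with $m=p$ and $d\ge4$, and consider models satisfying Assumptions A and B.
\begin{enumerate}
\item Every test of $L^*=0$ against $\rank L^*=1$, $\sigma_Z\ge c\sqrt{p/n}$ has worst-case error probability at least $1/4$, even if $S^*$ is known.
\item Every estimator of the support of $S_{ZX}^*$ errs with probability at least $1/2$ at some model with $L^*=0$, edges of size at least $1/4$ and direct effects of size at least $c\sqrt{(\log p)/n}$.
\end{enumerate}
\end{proposition}

Thus (b) and (c) have the optimal order when $m=p$, $\mu=d$ is bounded, $\xi\lesssim p^{-1/4}$ and $t=\log N$.

\section{Optimisation}

We now specify Steps 1 and 2. In total, the estimator solves $O(\log n)$ semi-definite programs and $p(p+1)/2$ second-order cone programs, all of polynomial size. Whenever a program has several minimisers, we take the one of least Frobenius norm.

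\subsection{Splitting the Data}\label{split}

Partitioning the observations could leave a singular design in one of the parts. We rotate them instead, in the spirit of randomised splitting (Rasines and Young, 2023). Complete $O_1=\mathbf Z(n\SZ)^{-1/2}$ to an orthogonal matrix $(O_1,O_2)$ depending only on $\mathbf Z$, and put $V_1=-O_1^T\mathbf X$. The $n-m$ rows of $O_2^T\mathbf X$ are independent $\mathcal N(0,\Sigma^*)$ vectors. From them, take disjoint blocks $V_2,V_3$ of $m$ rows and $V_1',V_2',V_3'$ of $\nu=\lfloor n/3\rfloor-m$ rows. Fix an orthogonal $3\times3$ matrix $(o_{kl})$ with $o_{k1}=1/\sqrt3$ for all $k$, and set
\[
\hat G_k=\sqrt3\,(n\SZ)^{-1/2}\sum_{l=1}^3o_{kl}V_l,\qquad \hat K_{k,X}=(\nu-p-1)\big((V_k')^TV_k'\big)^{-1}.
\]
By rotation invariance,
\begin{equation}\label{representation}
\begin{aligned}
\hat G_k&=G^*+\sqrt{3/n}\,(\SZ)^{-1/2}\Gamma_k(\Sigma^*)^{1/2},\\
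\hat K_{k,X}&=(\nu-p-1)(K_X^*)^{1/2}(B_k^TB_k)^{-1}(K_X^*)^{1/2},
\end{aligned}
\end{equation}
where the six matrices $\Gamma_k\in\R^{m\times p}$ and $B_k\in\R^{\nu\times p}$ are independent and standard Gaussian. In particular, $\E\hat K_{k,X}=K_X^*$.

\subsection{Separating the Sparse and Low-Rank Components}\label{decomp}

Let $\mathcal P_k$ be the convex set of $k\times k$ matrices $P$ with $0\preceq P\preceq I$ and $P_{ii}\le\xi^2$ for all $i$. Given $M_1,M_2\in\R^{N\times p}$, compute
\begin{align*}
P_1&=\argmin_{P\in\mathcal P_N}\norm{(I-P)M_1}_2,& Q_1&=\argmin_{Q\in\mathcal P_p}\norm{M_1(I-Q)}_2,\\
P_2&=\argmin_{P\in\mathcal P_N}\norm{(I-P)M_2Q_1}_{\rm row},& Q_2&=\argmin_{Q\in\mathcal P_p}\norm{P_1M_2(I-Q)}_{\rm col}.
\end{align*}
These define the linear map $\mathcal T_{M_1,M_2}(M)=M-(I-P_2)M(I-Q_2)$.

For a map $\mathcal F$ on $\R^{N\times p}$ and $a>0$, we define $\mathrm{Iter}(\mathcal F,a)$ as follows. Start from $S_0=0$ and $x_0=2\kappa$, and iterate
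\[
S_{l+1}=\thr_{a+x_l/4}(\mathcal F(S_l)),\qquad x_{l+1}=2a+x_l/2.
\]
Return $S_l$ for the first $l$ with $x_l\le5a$. Step 2 runs this loop twice.
\begin{enumerate}[(i)]
\item Let $\mathcal F_1(S)=\hat K_1+\mathcal T_{M,M}(M)$ with $M=S-\hat K_1$, and put $S'=\mathrm{Iter}(\mathcal F_1,C_1\delta)$.
\item Fix the map $\mathcal T=\mathcal T_{S'-\hat K_1,\,S'-\hat K_2}$. Let $\mathcal F_2(S)=\hat K_3+\mathcal T(S-\hat K_3)$, and put $S''=\mathrm{Iter}(\mathcal F_2,C_2(\epsilon+\beta))$.
\item Return $\hat S_{ZX}=S''_{ZX}$ and $\check L=\mathcal T(S''-\hat K_3)$.
\end{enumerate}
Alternating a low-rank step with decreasing hard thresholds follows Netrapalli et al.\ (2014). The set $\mathcal P_k$ is a relaxation of projectors akin to that of Vu et al.\ (2013). Refining a low-rank estimate on independent data is familiar from matrix completion (Xia and Yuan, 2021).

\section{Discussion}

We have shown that inputs with sparse direct effects can act as instruments for the graph over the outputs, even when they also act on hidden variables. In the regime of Theorem~\ref{minimax}, the smallest recoverable edge decreases as $\tau^{-1/2}$ until $\tau$ reaches order $\xi^{-2}$. Beyond that point, stronger perturbations do not improve the worst-case rate and more samples are needed.

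There are several limitations. Our results concern a new estimator, and we do not know whether penalised likelihood attains the same rates. The tuning parameters require bounds on the model, the constants are not optimised, and we have not assessed the method numerically. When the inputs explain only a small part of the variance of the outputs, the gain over $\sqrt{(\log p)/n}$ is at most a constant. Finally, the minimax threshold outside \eqref{regime}, and in particular for $n<p+m$, is not determined here.

\appendix
\section*{Supplementary Materials}

\section{Preliminary Lemmas}

Throughout this section and the next, Assumptions A and B and condition (a) are in force. In particular, $\norm{G^*}_2\le\kappa^2$.

\subsection{Sampling Error}

Let $\Xi$ be a standard Gaussian $N\times p$ matrix. We use the following facts.
\begin{enumerate}
\item[(F1)] (Pisier, 1986, Theorem 2.2.) Let $g,g'$ be independent standard Gaussian vectors, $F$ a smooth Lipschitz map into a finite-dimensional space, and $\Phi$ a convex function. Then $\E\Phi(F(g)-\E F(g))\le\E\Phi(\frac\pi2DF(g)[g'])$.
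\item[(F2)] (Halko et al., 2011, Proposition 10.4.) If $B$ is a standard Gaussian $\nu\times p$ matrix with $p\ge2$ and $\nu\ge p+4$, then its pseudo-inverse satisfies, for $x\ge1$,
\[
\mathbb P\big(\norm{B^\dagger}_2\ge e\sqrt\nu\,x/(\nu-p+1)\big)\le x^{-(\nu-p+1)}.
\]
\item[(F3)] Let $\phi$ be a seminorm with $\phi\le\lambda\norm\cdot_F$, and let $q\ge1$. Gaussian concentration gives $\norm{\phi(\Xi)}_{L^q}\le\E\phi(\Xi)+C\lambda\sqrt q$. If $\Xi'$ is centred Gaussian with covariance at most $v^2I$, then $\norm{\phi(\Xi')}_{L^q}\le v\norm{\phi(\Xi)}_{L^q}$. The latter follows from Jensen's inequality, since $v\Xi$ has the law of $\Xi'$ plus an independent centred Gaussian matrix.
\end{enumerate}

Put $W_k=\hat K_k-K^*$. As in \eqref{link}, $W_k=\mathcal J(R_k)$, where
\[
R_k=\stack{\hat K_{k,X}-K_X^*}{(\SZ)^{1/2}(\hat G_k-G^*)\hat K_{k,X}},\qquad \mathcal J(R)=\stack{\sym R_X}{G^*\sym R_X+(\SZ)^{-1/2}R_{ZX}}.
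\]

\begin{lemma}\label{noise}
Let $\phi$ be a fixed seminorm with $\phi\le\lambda\norm\cdot_F$. With probability at least $1-e^{-10t}$,
\[
\phi(R_k)\le Cn^{-1/2}\big(\E\phi(\Xi)+\lambda\sqrt t\big).
\]
The same statement holds with $W_k$ in place of $R_k$.
\end{lemma}

\begin{proof}
Drop the index $k$, and put $q=10t$ and $\chi=\sqrt n\norm{B^\dagger}_2$. By (a), $\nu-p-1\ge n/4\ge6q$. Hence (F2) gives $\mathbb P(\chi\ge4ex)\le x^{-6q}$ for $x\ge1$, so that $\norm\chi_{L^{3q}}\le C$. We treat the two blocks of $R$ separately, padding each with zeros.

By \eqref{representation}, the lower block is $\sqrt{3/n}\,\Gamma(\Sigma^*)^{1/2}\hat K_X$. Given $B$, it is centred Gaussian with covariance at most $C\chi^4I/n$. By (F3), its $\phi$-value has $L^q$-norm at most $Cn^{-1/2}\norm{\phi(\Xi)}_{L^q}$.

The upper block is $F(B)-\E F(B)$, where $F(B)=\hat K_X$. The derivative of $(B^TB)^{-1}$ in the direction $B'$ is
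\[
-(B^TB)^{-1}\big(B^TB'+(B')^TB\big)(B^TB)^{-1}.
\]
Therefore
\[
\norm{DF(B)[B']}_F\le2\kappa n\norm{B^\dagger}_2^3\norm{B'}_F=2\kappa\chi^3n^{-1/2}\norm{B'}_F.
\]
If $B'$ is an independent copy of $B$, then given $B$ the matrix $DF(B)[B']$ is centred Gaussian with covariance at most $C\chi^6I/n$. Apply (F1) with $\Phi=\phi^q$, and then (F3) conditionally on $B$. This yields the same $L^q$ bound as for the lower block. To justify the use of (F1), first replace $B^TB$ by $B^TB+\alpha I$ with $\alpha>0$. The resulting map is smooth and Lipschitz and obeys the same derivative bound. Then let $\alpha\downarrow0$, using dominated convergence for the mean and Fatou's lemma.

Thus $\norm{\phi(R)}_{L^q}\le Cn^{-1/2}\norm{\phi(\Xi)}_{L^q}$ for every seminorm $\phi$. Applying this to $\phi\circ\mathcal J$ gives the same inequality for $W$, because $\mathcal J(\Xi)$ has covariance at most $CI$. The first part of (F3) and Markov's inequality complete the proof.
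\end{proof}

\subsection{Deterministic Bounds}

\begin{lemma}\label{denoise}
Let $M_k=L^*+E_k$ for $k=1,2$, let $\mathcal T=\mathcal T_{M_1,M_2}$, and put
\[
b=2\max\big(\norm{P_1E_2}_{\rm col},\norm{E_2Q_1}_{\rm row}\big)+2\xi\norm{E_2}_2+4\xi\norm{E_1}_2.
\]
\begin{enumerate}[(i)]
\item $\norm{\mathcal T(L^*)-L^*}_\infty\le\min(2\xi b,b^2/\sigma)$.
\item $\norm{\mathcal T(W)}_\infty\le2\xi\norm W_2$ for every $W$.
\item If $\Delta\in\Omega$ and $\norm\Delta_\infty=x$, then
\[
\norm\Delta_2\le dx,\qquad \max\big(\norm{P_1\Delta}_{\rm col},\norm{\Delta Q_1}_{\rm row}\big)\le d\xi x,\qquad \norm{\mathcal T(\Delta)}_\infty\le3d\xi^2x.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every $P\in\mathcal P_k$ satisfies $\norm{Pe_i}_2^2\le P_{ii}\le\xi^2$, $\norm P_\infty\le\xi^2$ and $\norm{I-P}_2\le1$. Part (ii) follows from $\mathcal T(W)=P_2W+(I-P_2)WQ_2$. Part (iii) follows from $\mathcal T(\Delta)=P_2\Delta+\Delta Q_2-P_2\Delta Q_2$ and the fact that each row and column of $\Delta$ has $\ell_1$-norm at most $dx$.

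For (i), note that $P^*\in\mathcal P_N$ and $Q^*\in\mathcal P_p$. Optimality of $P_1$ gives $\norm{(I-P_1)M_1}_2\le\norm{E_1}_2$, so $\norm{(I-P_1)L^*}_2\le2\norm{E_1}_2$. Since $L^*=L^*Q^*$ and $\norm{Q^*(I-Q_2)e_j}_2\le2\xi$, we obtain
\[
\norm{(I-P_1)L^*(I-Q_2)}_{\rm col}\le4\xi\norm{E_1}_2.
\]
Next, put $b_0=\norm{P_1E_2}_{\rm col}+\xi\norm{E_2}_2$. Every $Q\in\mathcal P_p$ satisfies $\norm{P_1E_2(I-Q)}_{\rm col}\le b_0$. Comparing $Q_2$ with $Q^*$ shows that $\norm{P_1M_2(I-Q_2)}_{\rm col}\le b_0$, and hence
\[
\norm{P_1L^*(I-Q_2)}_{\rm col}\le2b_0.
\]
Adding the last two displays gives $\norm{L^*(I-Q_2)}_{\rm col}\le b$. By transposition, $\norm{(I-P_2)L^*}_{\rm row}\le b$.

The $(i,j)$ entry of $L^*-\mathcal T(L^*)$ is $e_i^T(I-P_2)L^*(I-Q_2)e_j$. Writing $L^*=P^*L^*$ and using $\norm{P^*(I-P_2)e_i}_2\le2\xi$ bounds its magnitude by $2\xi b$. Writing $L^*=L^*(L^*)^\dagger L^*$ bounds it by $b^2/\sigma$.
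\end{proof}

\begin{lemma}\label{loop}
Suppose that $\norm{\mathcal F(S)-S^*}_\infty\le a+\norm{S-S^*}_\infty/4$ for all $S\in\Omega$. Then $\mathrm{Iter}(\mathcal F,a)$ belongs to $\Omega$ and is within $5a$ of $S^*$ in the norm $\norm\cdot_\infty$.
\end{lemma}

\begin{proof}
We have $\norm{S^*}_\infty\le\kappa+\xi^2\norm{L^*}_2\le\kappa+\xi^2(\kappa+d\norm{S^*}_\infty)$, so $\norm{S^*}_\infty\le2\kappa=x_0$. Suppose that $S_l\in\Omega$ and $\norm{S_l-S^*}_\infty\le x_l$. Then the error of $\mathcal F(S_l)$ is at most the threshold $a+x_l/4$. Hence $S_{l+1}\in\Omega$, and its error is at most twice the threshold, which is $x_{l+1}$. Finally, $x_l-4a=2^{-l}(x_0-4a)$, so the loop stops after $O(\log(2+\kappa/a))$ steps.
\end{proof}

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{weak}}

The constants $C_1,\dots,C_4$ are chosen in this order, and the constant in (a)--(d) is chosen last.

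\paragraph{The good event.} Lemma~\ref{noise}, \eqref{representation} and the standard bounds $\E\norm\Xi_2\le2\sqrt N$ and $\E\norm\Xi_\infty\le C\sqrt{\log N}$ give, for $k=1,2,3$,
\begin{equation}\label{E1}
\begin{gathered}
\norm{W_k}_\infty\le C\epsilon,\qquad \norm{W_k}_2\le C\sqrt{(N+t)/n},\\
\norm{(\SZ)^{1/2}(\hat G_k-G^*)}_2\le C\sqrt{(N+t)/n}\le1/2.
\end{gathered}
\end{equation}
In particular, $\xi\norm{W_k}_2\le C\delta$.

Let $P_1,Q_1$ and $\mathcal T$ be those of part (ii) of Section~\ref{decomp}. The matrices $P_1,Q_1$ depend only on $\hat K_1$, and their Frobenius norms are at most $\xi\sqrt N$. For fixed $P_1$, Gaussian concentration gives $\E\norm{P_1\Xi}_{\rm col}\le\norm{P_1}_F+C\sqrt{\log N}$, and similarly for $Q_1$. Conditionally on $\hat K_1$, Lemma~\ref{noise} with $\lambda=1$ yields
\begin{equation}\label{E2}
\norm{P_1W_2}_{\rm col}\le C\delta,\qquad \norm{W_2Q_1}_{\rm row}\le C\delta.
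\end{equation}
The map $\mathcal T$ is independent of $W_3$. By Lemma~\ref{denoise}(ii), each entry of $\mathcal T(W)$ is a linear form in $W$ of Euclidean norm at most $2\xi$. Lemma~\ref{noise} therefore yields
\begin{equation}\label{E3}
\norm{\mathcal T(W_3)}_\infty\le C\xi\epsilon.
\end{equation}

Let $U_{ij}$ be the matrix that Step 3 would select if it were given the true support of $S_{ZX}^*$. It depends only on $\hat G_1$, and so is independent of $R_3$. The definition of $\mathcal J$ gives
\[
(W_{3,X})_{ij}-\langle U_{ij},W_{3,ZX}\rangle=\langle\Theta_{ij},R_3\rangle,\qquad \Theta_{ij}=\stack{\sym(e_ie_j^T-G^{*T}U_{ij})}{(\SZ)^{-1/2}U_{ij}}\ne0.
\]
Lemma~\ref{noise} with $\phi(R)=\max_{i\le j}|\langle\Theta_{ij},R\rangle|/\norm{\Theta_{ij}}_F$ yields
\begin{equation}\label{E4}
|\langle\Theta_{ij},R_3\rangle|\le C\epsilon\norm{\Theta_{ij}}_F\quad\text{for all }i\le j.
\end{equation}
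The bounds \eqref{E1}--\eqref{E4} comprise thirteen events. They hold together with probability at least $1-13e^{-10t}\ge1-e^{-t}$. We work on their intersection from now on.

\paragraph{The first loop.} Let $S\in\Omega$, $\Delta=S-S^*$ and $x=\norm\Delta_\infty$. Then $M=S-\hat K_1=L^*+\Delta-W_1$. Apply Lemma~\ref{denoise} with $E_1=E_2=\Delta-W_1$. By part (iii), $b\le8d\xi x+8\norm{W_1}_2$. With $\mathcal T'=\mathcal T_{M,M}$, we have
\[
\mathcal F_1(S)-S^*=W_1+\big(\mathcal T'(L^*)-L^*\big)+\mathcal T'(\Delta)-\mathcal T'(W_1).
\]
It follows that
\[
\norm{\mathcal F_1(S)-S^*}_\infty\le\norm{W_1}_\infty+18\xi\norm{W_1}_2+19d\xi^2x\le C_1\delta+x/4.
\]
By Lemma~\ref{loop}, $S'\in\Omega$ and $\norm{S'-S^*}_\infty\le5C_1\delta$.

\paragraph{The second loop.} Now apply Lemma~\ref{denoise} with $E_k=S'-S^*-W_k$. Part (iii), \eqref{E1} and \eqref{E2} give $b\le C(d\xi\delta+\delta)=C\rho$. Together with \eqref{E3}, this shows that for every $S\in\Omega$,
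\begin{equation}\label{second}
\begin{aligned}
\norm{\mathcal T(S-\hat K_3)-L^*}_\infty&\le C\min(\xi\rho,\rho^2/\sigma)+C\xi\epsilon+3d\xi^2\norm{S-S^*}_\infty\\
&\le C\beta+3d\xi^2\norm{S-S^*}_\infty.
\end{aligned}
\end{equation}
Since $\mathcal F_2(S)-S^*=W_3+\mathcal T(S-\hat K_3)-L^*$, Lemma~\ref{loop} applies with $a=C_2(\epsilon+\beta)$. Thus $S''\in\Omega$ and $\norm{S''-S^*}_\infty\le5C_2(\epsilon+\beta)$. By (c), $\sign\hat S_{ZX}=\sign S_{ZX}^*$. Taking $S=S''$ in \eqref{second} and using $d\xi^2\epsilon\le\beta$, we also obtain
\begin{equation}\label{latent}
\norm{\check L-L^*}_\infty\le C\beta.
\end{equation}

\paragraph{The edges.} As the support of $\hat S_{ZX}$ is correct, $\hat U_{ij}=U_{ij}$. By \eqref{E1}, every $U$ satisfies $\norm{(\hat G_1-G^*)^TU}_F\le\frac12\norm{(\SZ)^{-1/2}U}_F$. Therefore
\[
\tfrac12f_{ij}(U;G^*)\le f_{ij}(U;\hat G_1)\le\tfrac32f_{ij}(U;G^*),
\]
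which implies $f_{ij}(U_{ij};G^*)\le2\hat r_{ij}\le3r_{ij}$. We have $\langle U_{ij},S_{ZX}^*\rangle=0$ and $\check S-S^*=W_3+\check L-L^*$. By \eqref{E4} and \eqref{latent},
\[
|\tilde s_{ij}-(S_X^*)_{ij}|\le C\epsilon\norm{\Theta_{ij}}_F+C\beta(1+\norm{U_{ij}}_1)\le Cf_{ij}(U_{ij};G^*)\le C_3\hat r_{ij}.
\]
Thresholding thus returns zero at every zero of $S_X^*$, and it leaves an error of at most $2C_3\hat r_{ij}\le3C_3r_{ij}$ elsewhere. By (d), every edge has the correct sign. So does the diagonal, because $(S_X^*)_{ii}\ge(K_X^*)_{ii}\ge1/\kappa$, whereas $r_{ii}\le2\delta$ is small by (a). Using \eqref{baseline}, we conclude that $\sign\hat S=\sign S^*$ and $\norm{\hat S-S^*}_\infty\le C(\epsilon+\beta)$.

\paragraph{The rank.} Write $\hat A=A(\hat G_3)$. As $s\le1$, we have $\norm\Lambda_2\le1/s$, $\norm{\Lambda^{-1}}_2\le C$ and $\norm{\Lambda(\SZ)^{-1/2}}_2\le1$. Direct multiplication gives
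\[
A(G)^{-1}=\begin{pmatrix}I&0\\G&\Lambda^{-1}\end{pmatrix},\qquad A(G^*)=\begin{pmatrix}I&0\\\Lambda(\hat G_3-G^*)&I\end{pmatrix}\hat A.
\]
By \eqref{E1}, $\norm{\hat A}_2\le C/s$ and $\norm{\hat A^{-1}}_2\le C$, and the non-zero singular values of $\hat AL^*$ are at least $2\sigma_Z/3$. Moreover,
\[
\hat AW_3=\stack{W_{3,X}}{\Lambda(\hat G_3-G^*)K_X^*}
\]
has spectral norm at most $C\eta$. Since $\hat S-S^*\in\Omega$, we have $\norm{\hat S-S^*}_2\le C\mu(\epsilon+\beta)=Cs\eta$. As $\tilde L-L^*=\hat S-S^*-W_3$, we can choose $C_4$ such that
\[
\norm{\tilde L-L^*}_2\le C_4\eta,\qquad \norm{\hat A\tilde L-\hat AL^*}_2\le C_4\eta.
\]
By Weyl's inequality, $\rank\Pi\le\rank L^*$, with equality if $\sigma_Z>3C_4\eta$. The symmetric matrix $\tilde L_X+2C_4\eta I$ is positive definite, and $\hat L=\hat L\Pi$. Hence $\hat L_X\succeq0$ and $\rank\hat L=\rank\Pi$. Finally,
\[
\norm{L^*(I-\Pi)}_2\le\norm{\hat A^{-1}}_2\big(\norm{\hat A\tilde L(I-\Pi)}_2+C_4\eta\big)\le C\eta.
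\]
Both $L_X^*-\Pi L_X^*\Pi$ and $L_{ZX}^*-L_{ZX}^*\Pi$ thus have norm at most $C\eta$, and $\norm{\hat L-L^*}_2\le C\eta$ follows. This proves Theorem~\ref{main}.\qed

\begin{proof}[Proof of Corollary~\ref{weak}]
Note that $r_{ij}=r_{ji}$. Let $u$ satisfy \eqref{instrument}, so that $U=ue_j^T$ vanishes on the support of $S_{ZX}^*$. Let $w\in\R^N$ be $e_i$ stacked on $-u$. Then $S^{*T}w=(S_X^*)_{ij}e_j$, and
\[
e_i-G^{*T}u=\Sigma^*K^{*T}w=\Sigma^*\big((S_X^*)_{ij}e_j-L^{*T}w\big).
\]
Furthermore, $\norm{L^{*T}w}_2\le\kappa\norm{P^*w}_2\le\kappa\xi\norm w_1\le C\xi$. Substituting in \eqref{objective} and using $\xi\epsilon\le\beta$, we find
\[
r_{ij}\le C\epsilon|(S_X^*)_{ij}|+C\big(\epsilon/\sqrt\tau+\beta\big).
\]
Enlarging the constant in (a) makes $\epsilon$ as small as needed. The stated condition then implies (d).
\end{proof}

\section{Proofs of Theorem~\ref{minimax} and Proposition~\ref{other}}

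\paragraph{The upper bound.} Take $t=\log N$ and $\sigma=1/\kappa$. Under \eqref{regime}, we have $\rho\le2\delta$, $\epsilon\le\xi$ and $\xi N\le\sqrt n$. Hence $\rho^2\le8(\epsilon^2+\xi^2N/n)\le16\xi\epsilon$, and $\beta\le C\xi\epsilon$. Conditions (a) and (c) hold on $\mathcal M(C\theta^*)$, so part 1 follows from Corollary~\ref{weak}.

\paragraph{Tools for the lower bounds.} Consider two models with parameters $(K_X,G)$ and $(K_X',G')$, where the eigenvalues of $K_X$ and $K_X'$ lie in $[1/2,2]$. When $\SZ=\tau I$, the formula for the Kullback--Leibler divergence between Gaussian laws gives
\begin{equation}\label{KL}
\mathrm{KL}\le Cn\big(\norm{K_X-K_X'}_F^2+\tau\norm{G-G'}_F^2\big).
\end{equation}
If only the least-squares residuals are observed, the second term is absent. We use Fano's inequality in the following form. If $J$ laws each have divergence at most $\alpha$ from a common law, then any rule for identifying them errs with probability at least $1-(\alpha+\log2)/\log J$ under one of them. This is at least $1/2$ when $J\ge p/3$ and $\alpha\le(\log p)/10$, because \eqref{regime} forces $p\ge2916$.

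The classes $\mathcal M(\theta)$ decrease with $\theta$. For part 2, it therefore suffices to treat the two terms of $\theta^*$ separately. Let
\[
\Delta_k=\theta(e_1e_k^T+e_ke_1^T),\qquad 2\le k\le\lfloor p/2\rfloor.
\]

\paragraph{The term $\tau^{-1/2}$, and part 3.} Take $S_X=I+\Delta_k$, $S_{ZX}=e_1e_1^T\in\R^{m\times p}$ and $L=0$. The only edge is $\{1,k\}$, and it is instrumented by $u=e_1$. For small $\theta$, these models belong to $\mathcal M(\theta)$. By \eqref{KL}, their divergence from the model with $\theta=0$ is at most $Cn\tau\theta^2$, or $Cn\theta^2$ for the residuals. Fano's inequality applies with $\theta=c\sqrt{(\log p)/(n\tau)}$ and $\theta=c\sqrt{(\log p)/n}$, respectively.

\paragraph{The term $\xi$, and part 4.} We construct models with different graphs and the same mean. Let $v\in\R^p$ have norm $1/2$, with equal entries on its last $\lceil p/2\rceil$ coordinates and zeros elsewhere. Given $D\in\R^{m\times p}$ and $y\in\R^m$, put $G=D+yv^T$. Suppose that a symmetric matrix $\Delta$ and a vector $z$ satisfy $G\Delta=yz^T$. Define $\bar v=v+z$, $w=G\bar v-y$ and
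\[
S=\stack{I+\Delta}{D},\qquad L=\stack{\bar v}{w}\bar v^T.
\]
If $K_X=I+\Delta-\bar v\bar v^T\succ0$, this is a model with one hidden variable, in which $M_H=1$, $M_{XH}=\bar v$ and $M_{ZH}=w$. Its regression matrix is $G$, whatever $\Delta$ and $z$, since
\[
GK_X=D+yv^T+yz^T-G\bar v\bar v^T=D-w\bar v^T=K_{ZX}.
\]
With $b=\xi/4$, we use two instances:
\begin{enumerate}[(i)]
\item $D=e_1e_1^T$, $y=be_1$, $\Delta=\Delta_k$ and $z=(\theta/b)e_k$, with $\theta=c\xi\sqrt{(\log p)/n}$;
\item $m=p$, $D=I$, $y=bx$, $\Delta=\theta xx^T$ and $z=(\theta/b)x$, with $x=e_1+e_2$ and $\theta=c\xi/\sqrt n$.
\end{enumerate}
In both, $\Delta v=0$ and $v^Tz=0$, so that $G\Delta=D\Delta=yz^T$ and $w=D\bar v-3y/4$.

We check that these models belong to $\mathcal M(\theta)$. As $n\ge p\log p$, we have $\theta/b\le4c/\sqrt p\le\xi/2$ for small $c$. All entries of $\bar v$ and $w$ then have magnitude at most $\xi/2$, while $\norm{\bar v}_2\ge1/2$. Each row and column of $S$ has at most three non-zero entries, so Assumption B holds. The eigenvalues of $K_X$ lie in $[1/2,2]$ and $\norm G_2\le1.1$, so $\norm K_2\le4$. The non-zero singular value of $L$ lies in $[1/4,1]$. The only edge is instrumented, by $u=e_1$ in (i) and by $u=(1+\theta)e_1$ in (ii). The reference model with $\Delta=0$ and $z=0$ has no edge and belongs to the class for the same reasons.

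Each $K_X$ differs from that of the reference model by at most
\[
\norm\Delta_F+\norm z_2+\norm z_2^2\le C\theta/\xi
\]
in Frobenius norm. By \eqref{KL}, the divergence is at most $Cn\theta^2/\xi^2$ for every $\tau$. In (i), this is $Cc^2\log p$, and Fano's inequality completes the proof of part 2. In (ii), it is at most $1/2$ for small $c$. By Pinsker's inequality, the two laws are then within $1/2$ in total variation, which proves part 4.\qed

\begin{proof}[Proof of Proposition~\ref{other}]
For part 1, we reduce to the standard second moment calculation for a spiked covariance (Berthet and Rigollet, 2013). Take $S_X=S_{ZX}=I$. Compare $L=0$ with $L_X=L_{ZX}=\alpha vv^T$, where $\alpha=c\sqrt{p/n}$ and $v$ is uniform on $\{\pm p^{-1/2}\}^p$. All these models have $G=I$. The alternatives have $\sigma_Z=\alpha$ and covariance $I+\vartheta vv^T$, with $\vartheta=\alpha/(1-\alpha)$. If $v'$ is an independent copy of $v$ and $c$ is small, the likelihood ratio of the mixture has second moment
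\[
\E\big(1-\vartheta^2\langle v,v'\rangle^2\big)^{-n/2}\le\E e^{n\vartheta^2\langle v,v'\rangle^2}\le(1-2n\vartheta^2/p)^{-1/2}\le2.
\]
Here we used that $\sqrt p\,\langle v,v'\rangle$ is sub-Gaussian with variance proxy one. The total variation distance is thus at most $1/2$.

For part 2, let $J_k=e_{2k-1}e_{2k}^T+e_{2k}e_{2k-1}^T$ for $1\le k\le\lfloor p/2\rfloor$. Take $S_X=I+\frac14\sum_kJ_k$, $S_{ZX}=I$ and $L=0$. With $\theta=c\sqrt{(\log p)/n}$, consider the alternatives $S(I+\theta J_k)$. Their upper blocks are symmetric, since $S_X$ commutes with $J_k$. They satisfy Assumptions A and B with $d=4$ and meet the stated signal conditions. Their lower blocks $I+\theta J_k$ have distinct supports, but they all have $G=S_X^{-1}$. By \eqref{KL}, their divergence from the initial model is at most $Cn\theta^2$, and Fano's inequality applies.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

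Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} 41.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 1935--1967.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21.

Chen, M., Ren, Z., Zhao, H. and Zhou, H. (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. \emph{J. Amer. Statist. Assoc.} 111. arXiv:1309.5923.

Frot, B., Jostins, L. and McVean, G. (2019). Graphical model selection for Gaussian conditional random fields in the presence of latent variables. \emph{J. Amer. Statist. Assoc.} 114, 723--734. arXiv:1512.06412.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80.

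Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57.

Koopmans, T. C., Rubin, H. and Leipnik, R. B. (1950). Measuring the equation systems of dynamic economics. In \emph{Statistical Inference in Dynamic Economic Models}. Wiley.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. \emph{NIPS}.

Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer.

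Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.

Ren, Z. and Zhou, H. H. (2012). Discussion: Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 1989--1996.

Sohn, K.-A. and Kim, S. (2012). Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. \emph{AISTATS}.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS}.

Wytock, M. and Kolter, J. Z. (2013). Sparse Gaussian conditional random fields: algorithms, theory, and application to energy forecasting. \emph{ICML}.

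Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. \emph{J. R. Stat. Soc. B} 83.

Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model estimation. \emph{IEEE Trans. Inform. Theory} 60.

Zellner, A. and Theil, H. (1962). Three-stage least squares: simultaneous estimation of simultaneous equations. \emph{Econometrica} 30.

\endgroup
\end{document}
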